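# Analog Switching: Shannon's Bound for Linear Networks with Continuous Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of two-state switches that realizes every permutation of $n$ signals needs $\log_2 n!$ switches. This bound, due to Shannon, counts states. It says nothing about networks with continuous weights, such as optical interferometers and linear circuits, in which one weight can store arbitrarily many bits and signals can cancel. We show that the bound survives. A feedforward linear network of bounded gain needs $\Omega(n\log n)$ tunable weights, whatever its depth, even if all fixed linear maps are free. This is optimal. For lossless interferometers, a phase shifter is worth fewer than $1.883$ binary switches. With unbounded gain, with feedback, and over any field, we prove a bound of $(1-o(1))\,n\log n/\log\log n$. As applications, we determine the number of elements in a passive optical switch up to a constant factor, and we obtain superlinear bounds for programmable arithmetic circuits and for oblivious permuting with scalar linear coding.

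## 1 Introduction

A switch is a fixed device that can be set to apply any permutation to $n$ signals. Shannon (1950) observed that it must have $n!$ states, and therefore about $n\log n$ binary elements. The network of Beneš (1965) attains this order.

Many switches are not made of binary elements. An interferometer combines fixed multiport couplers with continuously adjustable phases. A coded network forwards linear combinations of signals, with coefficients from a large field. In both cases one element may have more than $n!$ states, and signals need not follow paths. Dimension counting does not replace Shannon's argument: with Lagrange basis polynomials $L_j$, the matrix $(L_j(\theta_k))_{j,k}$ has only $n$ parameters, yet ranges over all permutation matrices.

We therefore ask: *how many tunable scalar weights does a linear network need in order to realize every permutation?* A satisfactory lower bound should allow

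- (i) weights of unlimited precision,
- (ii) arbitrary fixed linear maps at no cost, and
- (iii) arbitrary depth and width.

We know of no published superlinear bound that allows all three. A rank argument gives $n-1$. The method of Shoup and Smolensky (1997) gives $\Omega(n\log n/\log(2+d/\log n))$ at depth $d$, which is linear once $d=n^{\Omega(1)}$.

Our starting point is the kaleidoscope representation of Dao et al. (2020). They treat a switching network as a fixed sparsity pattern with continuous weights. Its matrix is then a polynomial in the weights, and the degree of this polynomial limits what the family can express. We apply this viewpoint to an arbitrary network. The degree may now be very large, and our main step is to replace it with a quantity that does not depend on depth.

In Section 2.3 we answer the question for feedforward networks of bounded gain: $\Theta(n\log n)$ weights are necessary and sufficient. In Section 2.4 we drop all assumptions on the gain, the field and the topology, and determine the answer up to a factor $O(\log\log n)$. We do not close that remaining gap. Section 3 gives three applications.

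## 2 Nearly tight bounds for networks that route all permutations

Throughout, $n\ge4$ is a power of 2, $[n]=\{0,\dots,n-1\}$, and logarithms are to base 2. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the trace norm. The permutation matrix $P_\sigma$ has its ones in the positions $(\sigma(j),j)$.

### 2.1 Background: butterflies with continuous weights

A butterfly factor matrix pairs the indices that differ in one specified bit and applies a $2\times2$ matrix to each pair. Every $P_\sigma$ is a product of $2\log n$ such factors, with a sequence of bits that does not depend on $\sigma$, in which every $2\times2$ block is the identity or the swap (Beneš, 1965; Dao et al., 2020, Theorem 2 and its proof).

One weight per block suffices. With $a=(1,-1)^T/\sqrt2$, the matrix $I+(\theta-1)aa^*$ is the identity at $\theta=1$ and the swap at $\theta=-1$. It is a contraction whenever $|\theta|\le1$. Thus $n\log n$ weights realize every permutation, with no amplification.

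### 2.2 Tunable networks

**Definition 2.1.** A **network** with $p\ge1$ weights over a field $\mathbb F$ consists of fixed matrices $A,B,C,D$ of sizes $n\times n$, $p\times n$, $n\times p$ and $p\times p$. For $\theta\in\mathbb F^p$ and $\Theta=\operatorname{diag}(\theta)$, it maps $v$ to $y$ according to
$$\ell=Bv+Dz,\qquad z=\Theta\ell,\qquad y=Av+Cz .$$
A **setting** is a vector $\theta$ with $\det(I-D\Theta)\ne0$. The resulting matrix is
$$M(\theta)=A+C\Theta(I-D\Theta)^{-1}B .$$
The network is **feedforward** if $D$ is strictly lower triangular, in which case $M$ is a polynomial in $\theta$. The **gain** of a feedforward network over $\mathbb C$ is the maximum of $\|M(\theta)\|$ on the polydisc $\mathbb D^p=\{\theta:|\theta_k|\le1\text{ for all }k\}$.

Every linear circuit on a fixed graph with $p$ adjustable edges is a feedforward network. So is every product of matrices with prescribed sparsity patterns and $p$ free entries in total.

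**Definition 2.2.** An **element** is a Hermitian matrix $H$ with nonnegative integer eigenvalues. Its **range** is $\operatorname{tr}H$. If $H=\sum_j j\,\Pi_j$ is its spectral decomposition, put $\theta^H=\sum_j\theta^j\Pi_j$. An **interferometer** with $p$ elements is a family of $n\times n$ matrices
$$M(\theta)=W_p\,\theta_p^{H_p}\,W_{p-1}\cdots W_1\,\theta_1^{H_1}\,W_0,\qquad|\theta_k|=1,$$
where the $W_k$ are fixed matrices of any compatible sizes with $\|W_k\|\le1$. It **routes $\sigma$ with amplitude $\gamma$** if, for some $\theta$, we have $|M(\theta)[\sigma(j),j]|\ge\gamma$ for all $j$.

An element of range 1 is a rank-one projection, and we call it a **phase shifter**. An interferometer with $p$ phase shifters is a feedforward network with $p$ weights and gain at most 1.

### 2.3 Networks of bounded gain obey Shannon's bound

Our main result asks only that each signal reach its destination. It allows crosstalk, and it allows arbitrarily large internal signals.

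**Theorem 1.** *Consider a feedforward network over $\mathbb C$ with $p$ weights and gain at most $\kappa$. Suppose that for every $\sigma\in S_n$ there is $\theta\in\mathbb D^p$ with $|M(\theta)[\sigma(j),j]|\ge1$ for all $j$. Then*
$$p\ \ge\ \frac{n\,\log\bigl(n/(32\kappa^2)\bigr)}{2\log(33\kappa)} .$$

For every fixed $\kappa\ge1$, this matches the construction of Section 2.1 up to a constant factor.

One might try to round the weights and then count states. The precision this requires is about $n/p$, so rounding loses a factor $\log\log n$. The proof (Appendix B) reduces the degree instead.

Changing one weight changes $M$ by a matrix of rank one. Rotating all weights by a common phase $t$ therefore moves $M$ by only $O(p|t|)$ in trace norm. By averaging over small rotations, we replace $M$ with a polynomial of degree $O(p/n)$ that still delivers half of the signals. Products of $n/2$ of its entries have degree $O(p)$, so they lie in a space of dimension $2^{O(p)}$. This dimension takes the place of Shannon's number of states.

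For lossless routing, a different argument gives a small explicit constant. Let
$$h=\log e+\frac1e\sum_{m\ge0}\frac{\log m!}{m!}=1.8824\ldots$$
be the entropy of the Poisson distribution with mean 1.

**Theorem 2.** *An interferometer with $p$ phase shifters routes at most $2^{hp}$ permutations with amplitude 1.*

The least number of phase shifters in a lossless switch thus lies between $(0.531-o(1))\,n\log n$ and $n\log n$. The proof (Appendix C) sends one distinguishable photon into each input. On average at most one photon passes through any given phase shifter, and the entropy of this photon count limits the information that the shifter can add.

### 2.4 Extensions

**Arbitrary fields, gain and feedback.** Say that a network **realizes** $\sigma$ if, for some setting, the nonzero entries of $M(\theta)$ are exactly those in the positions $(\sigma(j),j)$.

**Theorem 3.** *Over any field, a network with $p$ weights realizes at most $(1+\log n)^p$ permutations. Realizing all of them requires $p\ge(1-o(1))\,n\log n/\log\log n$.*

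Here we use the rank-one property algebraically. After a common denominator is cleared, every minor of $M(\theta)$ has degree at most one in each weight. A product of just $\log n$ minors singles out one permutation (Appendix D).

**Approximate permutations.** Over $\mathbb C$, the same bound tolerates large errors, again with no assumption on the gain.

**Theorem 4.** *Fix $0\le\varepsilon<1$, and consider a network over $\mathbb C$ with $p$ weights. Suppose that for every $\sigma$ there are a setting $\theta$ and an invertible diagonal matrix $E$ with $\|M(\theta)E-P_\sigma\|\le\varepsilon$. Then $p\ge(1-o(1))\,n\log n/\log\log n$.*

The range of $\varepsilon$ cannot be enlarged, since $M=0$ achieves $\varepsilon=1$.

## 3 Applications

The proofs for this section are in Appendix E.

### 3.1 Optical switches

An element that acts on many modes can do the work of many phase shifters. For example, $2n$ steerable mirrors can route every permutation, where a mirror applies a phase ramp across $n$ modes. The range of the elements governs this tradeoff.

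**Corollary 3.1.** *Fix $0<\gamma\le1$. Uniformly for $1\le m\le n^2$, the least number of elements of range at most $m$ in an interferometer that routes every permutation with amplitude $\gamma$ is*
$$\Theta\!\left(\frac{n\log n}{\log(2m)}\right).$$

### 3.2 Programmable circuits

Dao et al. represent every matrix with $n$ nonzeros using $O(n\log n)$ weights. By Theorems 3 and 4, no other choice of fixed sparsity patterns saves more than a factor $O(\log\log n)$, even approximately. For a fixed sequence of plane rotations, only a constant factor can be saved. This follows from Theorem 2, because a plane rotation is a product of two phase shifters.

The bound extends to nonlinear circuits. Consider an arithmetic circuit with $n$ data inputs and any number of program inputs, in which fixed affine combinations are free.

**Corollary 3.2.** *Let $\mathbb F$ be infinite. Suppose that for every $\sigma$, some assignment to the program inputs makes the circuit compute $v\mapsto P_\sigma v$ as a rational function of $v$. Then the circuit has at least $(\frac12-o(1))\,n\log n/\log\log n$ multiplications and divisions.*

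Neither the encoding of $\sigma$ nor the cost of computing that encoding is restricted.

### 3.3 Oblivious permuting with linear coding

Consider a machine with $r$ registers and a memory, in which each location holds one element of $\mathbb F$. Initially the first $n$ cells hold $v$, and all other locations hold zero. In one step, the machine selects a cell and applies an arbitrary linear map to that cell together with the registers. Its choices may depend on $\sigma$ and on random coins, but not on $v$.

**Corollary 3.3.** *Suppose the machine takes $T$ steps, and that for every $\sigma$:*

1. *with probability at least $3/4$, the linear map from $v$ to the final contents of the first $n$ cells is $P_\sigma$;*
2. *the sequence of selected cells is within total variation distance $1/4$ of one fixed distribution, independent of $\sigma$.*

*Then*
$$T\ge\frac{\log n!-1}{(r+1)^2\,\log(1+\log n)} .$$

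For constant $r$, the overhead is $\Omega(\log n/\log\log n)$ per item over every field. Counting machine states loses a factor $\log|\mathbb F|$, and so gives no growing overhead when $|\mathbb F|\ge n$. The corollary concerns scalar linear codes. It does not cover algorithms that split a word into smaller symbols.

## 4 Conclusion

Continuous weights and interference save at most a constant factor in feedforward switches of bounded gain. In arbitrary linear networks they save at most a factor $O(\log\log n)$. It remains open whether large gain or feedback can give an unbounded saving, and whether $h$ in Theorem 2 can be replaced by 1.

## A Related work

### A.1 Linear circuits

The closest technique is that of Shoup and Smolensky (1997), developed further by Kumar and Volk (2019). It bounds the dimension spanned by products of matrix entries in terms of size and depth. Our Theorems 1, 3 and 4 also end with a count of monomials. Their new steps are the averaging that lowers the degree and the use of minors in place of entries.

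Morgenstern (1973) and Ailon (2013) prove $\Omega(n\log n)$ bounds for the Fourier transform, with bounded coefficients and with unitary gates respectively. With unrestricted coefficients, results of OpenAI and of Alman from 2026 give $\Theta(n\sqrt{\log n})$; see Ye (2026) for an account and for depth tradeoffs. All of these bounds charge for a fixed linear map, which is free in our model.

### A.2 Interferometers

Realizing every unitary takes $\Theta(n^2)$ phase shifters, by dimension counting and the construction of Reck et al. (1994). Bartolucci et al. (2021) study switches built from generalized Mach–Zehnder interferometers, which exploit interference among many modes. Definition 2.2 includes such designs.

### A.3 Oblivious algorithms

The lower bounds of Goldreich and Ostrovsky (1996) and of Lin, Shi and Xie (2019) treat data items as indivisible. Larsen and Nielsen (2018) remove this assumption for online memory access. Boyle and Naor (2016) show that removing it entirely in the offline setting would imply lower bounds for sorting circuits. Corollary 3.3 is an offline bound for an intermediate model.

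### A.4 Borrowed tools

Lemma B.2 is Jackson approximation with the Fejér–Korovkin kernel. Lemma C.1 rests on an inequality of Lindblad (1972), and similar bounds are used in phase estimation (Hall and Wiseman, 2012). Lemma C.2 extends to mixtures the maximum entropy property of the Poisson law (Harremoës, 2001). Lemma D.1 is classical; for acyclic circuits it follows from Lindström (1973). The final rank estimate in Theorem 4 is standard (Alon, 2009). The linearization in Corollary 3.2 goes back to Strassen (1973).

## B Networks of bounded gain

We derive Theorem 1 from a statement about polynomial maps. Write $\mathbb T^p=\{\theta:|\theta_k|=1\text{ for all }k\}$.

**Proposition B.1.** *Let $M:\mathbb C^p\to\mathbb C^{n\times n}$ be a polynomial map such that, on $\mathbb T^p$,*
$$\|M(\theta)\|\le1,\qquad\Bigl\|\sum_k\theta_k\,\partial_kM(\theta)\Bigr\|_*\le\Lambda. \tag{1}$$
*Suppose that for every $\sigma\in S_n$ there is $\theta^\sigma\in\mathbb D^p$ with $|M(\theta^\sigma)[\sigma(j),j]|\ge\gamma>0$ for all $j$. Then*
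$$p\,\log\Bigl(3+\frac{30\Lambda}{\gamma p}\Bigr)\ \ge\ \frac n2\log\frac{\gamma^2n}{32}.$$

*Proof of Theorem 1.* Necessarily $\kappa\ge1$. Divide $M$ by $\kappa$, and put $\gamma=1/\kappa$.

Fix $k$. In a feedforward network the linear form $\ell_k$ does not depend on $\theta_k$, and $\theta_k$ affects the output only through $z_k=\theta_k\ell_k$. Hence $M=M_0+\theta_k\,ab^T$, where the matrix $M_0$ and the vectors $a,b$ do not depend on $\theta_k$.

The matrix $\theta_k\partial_kM=\theta_kab^T$ has rank at most one. It is half the difference of the values of $M$ at $\theta_k$ and at $-\theta_k$, and both values are contractions. Its trace norm is therefore at most 1. Apply Proposition B.1 with $\Lambda=p$, and use $3+30\kappa\le33\kappa$. ∎

To prove the proposition, we first lower the degree.

**Lemma B.2.** *If $M$ satisfies (1), then for each integer $d\ge0$ there is a polynomial map $Q$ of total degree at most $d$ such that, on $\mathbb D^p$,*
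$$\|Q(\theta)\|\le1,\qquad\|Q(\theta)-M(\theta)\|_*\le\frac{5\Lambda}{d+2}.$$

*Proof.* By the maximum principle in each variable, (1) holds on all of $\mathbb D^p$. Differentiating in $t$ and integrating then gives
$$\|M(e^{it}\theta)-M(\theta)\|_*\le\Lambda|t|. \tag{2}$$

Let $a_s=\sin\frac{(s+1)\pi}{d+2}$. Draw $t\in[-\pi,\pi]$ with density proportional to $\bigl|\sum_{s=0}^da_se^{ist}\bigr|^2$. Since $a_{-1}=a_{d+1}=0$ and $a_{s-1}+a_{s+1}=2a_s\cos\frac\pi{d+2}$, we have
$$\mathbb E\cos t=\frac{\sum_{s=0}^d a_sa_{s+1}}{\sum_{s=0}^d a_s^2}=\cos\frac\pi{d+2}.$$
Using $|t|\le\pi|\sin(t/2)|$ and Cauchy–Schwarz,
$$\mathbb E|t|\le\pi\sqrt{\frac{1-\mathbb E\cos t}2}=\pi\sin\frac{\pi}{2(d+2)}\le\frac5{d+2}.$$

Set $Q(\theta)=\mathbb E\,M(e^{it}\theta)$. This is an average of contractions, and (2) gives the error bound. The averaging multiplies the homogeneous part of degree $s$ by $\mathbb Ee^{ist}$. That factor is zero for $s>d$, because the density is a trigonometric polynomial of degree at most $d$. ∎

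*Proof of Proposition B.1.* Take $d=\lfloor20\Lambda/(\gamma n)\rfloor$ in Lemma B.2, so that $\|Q-M\|_*\le\gamma n/4$ on $\mathbb D^p$.

**Step 1: $Q$ delivers half of the signals.** Every matrix $X$ satisfies $\sum_j|X[\sigma(j),j]|\le\|X\|_*$, since the left side is the trace of $X$ times a suitable unitary. Apply this to $X=Q(\theta^\sigma)-M(\theta^\sigma)$. At most $n/2$ of the terms exceed $\gamma/2$, so
$$|Q(\theta^\sigma)[\sigma(j),j]|\ge\gamma/2\quad\text{for at least $n/2$ indices $j$.} \tag{3}$$

For $J\subseteq[n]$ of size $n/2$ and an injection $\alpha:J\to[n]$, define
$$F_\alpha(\theta)=\prod_{j\in J}Q(\theta)[\alpha(j),j].$$
Call $\alpha$ *attained* if $|F_\alpha|\ge(\gamma/2)^{n/2}$ somewhere on $\mathbb D^p$, and let $R$ be the number of attained injections. By (3), every permutation extends an attained injection. Each injection has $(n/2)!$ extensions, so
$$R\ge\frac{n!}{(n/2)!}\ge(n/2)^{n/2}. \tag{4}$$

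**Step 2: attained products are large on average.** The degree of $F_\alpha$ is at most $\Delta=nd/2\le10\Lambda/\gamma$. The number of monomials of degree at most $\Delta$ is
$$N=\binom{p+\Delta}{p}\le\Bigl(\frac{e(p+\Delta)}p\Bigr)^p\le\Bigl(3+\frac{30\Lambda}{\gamma p}\Bigr)^p. \tag{5}$$
Monomials are orthonormal for the uniform probability measure on $\mathbb T^p$. By Cauchy–Schwarz, $|F_\alpha(\theta)|^2\le N\int_{\mathbb T^p}|F_\alpha|^2$ for every $\theta\in\mathbb D^p$. Each attained $\alpha$ therefore has
$$\int_{\mathbb T^p}|F_\alpha|^2\ge(\gamma/2)^n/N .$$

**Step 3: the total is small.** The columns of $Q(\theta)$ have norm at most 1. Hence, at every point of $\mathbb T^p$,
$$\sum_\alpha|F_\alpha|^2\le\sum_{|J|=n/2}\ \prod_{j\in J}\ \sum_{l\in[n]}|Q[l,j]|^2\le2^n .$$
Integrating and using Step 2 gives $R\,(\gamma/2)^n\le2^nN$. By (4),
$$N\ge(n/2)^{n/2}(\gamma/4)^n=(\gamma^2n/32)^{n/2}.$$
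Comparison with (5) proves the proposition. ∎

## C Lossless interferometers

We write $\mathsf H$ for Shannon entropy and $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$ for von Neumann entropy. Recall that $\mathsf S$ is concave and invariant under isometries. Theorem 2 rests on two lemmas.

**Lemma C.1.** *Let $N=\sum_mm\,\Pi_m$ be the spectral decomposition of a Hermitian matrix with integer eigenvalues. Let $\psi$ be a random unit vector and $\varphi$ a random real number, with any joint distribution. Put*
$$\rho=\mathbb E\,\psi\psi^*,\qquad\rho'=\mathbb E\,e^{i\varphi N}\psi\psi^*e^{-i\varphi N},\qquad q_m=\operatorname{tr}(\Pi_m\rho).$$
*Then $\mathsf S(\rho')\le\mathsf S(\rho)+\mathsf H(q)$.*

*Proof.* The average of $e^{itN}\rho'e^{-itN}$ over a uniform angle $t$ is
$$\sum_m\Pi_m\rho'\Pi_m=\sum_m\Pi_m\rho\,\Pi_m .$$
By concavity, $\mathsf S(\rho')$ is at most the entropy of this block diagonal matrix, which equals
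$$\mathsf H(q)+\sum_{m:\,q_m>0}q_m\,\mathsf S(\Pi_m\rho\,\Pi_m/q_m).$$
The matrices $\Pi_m\rho\,\Pi_m$ and $\rho^{1/2}\Pi_m\rho^{1/2}$ have the same nonzero eigenvalues, and the latter matrices sum to $\rho$. By concavity again, the sum over $m$ is at most $\mathsf S(\rho)$. ∎

**Lemma C.2.** *Let the law of $X$ be a mixture of laws, each of which is that of a sum of independent Bernoulli variables with total mean at most 1. Then $\mathsf H(X)\le h$.*

*Proof.* Gibbs' inequality, with reference probabilities $e^{-1}/m!$, gives $\mathsf H(X)\le\log e+\mathbb Ef(X)$, where $f(m)=\log m!$. It suffices to bound $\mathbb Ef$ for each component of the mixture.

The function $f$ is convex on the nonnegative integers, so for integers $x,z\ge0$,
$$f(x+z)\ge f(x)+z\,\bigl(f(x+1)-f(x)\bigr),$$
with equality for $z\in\{0,1\}$. Thus replacing a Bernoulli summand by an independent Poisson variable of the same mean cannot decrease $\mathbb Ef$. After all summands are replaced, the sum is Poisson with mean at most 1. Since $f$ is nondecreasing, raising this mean to 1 cannot decrease $\mathbb Ef$ either. The resulting bound is $h$. ∎

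*Proof of Theorem 2.* First make the interferometer isometric by keeping the lost light in extra coordinates. That is, replace each $W_k$ by the isometry
$$(x,x')\mapsto\bigl(W_kx,\ (I-W_k^*W_k)^{1/2}x,\ x'\bigr),$$
where $x'$ consists of the extra coordinates created so far. Extend each $H_k$ by zero on the extra coordinates. The first $n$ rows of the new product are $M(\theta)$.

Let $\mathcal P$ be the set of permutations routed with amplitude 1, which we may assume is nonempty. Fix a setting for each of them, and draw $\sigma$ uniformly from $\mathcal P$. At any stage of the product, let $u_0,\dots,u_{n-1}$ be the images of the input basis vectors under the setting for $\sigma$. They are orthonormal. Put
$$\psi=u_0\otimes\cdots\otimes u_{n-1},\qquad\rho=\mathbb E_\sigma\,\psi\psi^* .$$

Initially $\psi$ does not depend on $\sigma$, so $\mathsf S(\rho)=0$. At the end, $u_j$ is a unit vector whose coordinate $\sigma(j)$ has modulus 1, so it is a multiple of that basis vector. The final vectors $\psi$ for different $\sigma$ are then orthogonal, and $\mathsf S(\rho)=\log|\mathcal P|$. The fixed isometries do not change $\mathsf S(\rho)$.

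A phase shifter $aa^*$, set to $e^{i\varphi}$, acts on $\psi$ as $e^{i\varphi N}$. Here $N$ is the sum of the $n$ copies of $aa^*$ acting on the individual tensor factors. Given $\sigma$, the distribution $(\psi^*\Pi_m\psi)_m$ is that of a sum of independent Bernoulli variables with means $|a^*u_j|^2$. These means sum to at most 1, by Bessel's inequality.

By Lemmas C.1 and C.2, each phase shifter increases $\mathsf S(\rho)$ by at most $h$. Hence $\log|\mathcal P|\le hp$. ∎

## D Arbitrary networks

Both Theorem 3 and Theorem 4 use the following polynomials. For $S,T\subseteq[n]$ with $|S|=|T|$, define
$$f_{S,T}(\theta)=\det(I-D\Theta)\,\det M(\theta)[S,T],$$
where an empty minor equals 1.

**Lemma D.1.** *Each $f_{S,T}$ is a polynomial of degree at most one in each weight. Consequently, products of $t$ such polynomials lie in a space of dimension $(t+1)^p$.*

*Proof.* By the Schur complement formula,
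$$f_{S,T}(\theta)=\det\begin{bmatrix}I-D\Theta&B[:,T]\\-C[S,:]\,\Theta&A[S,T]\end{bmatrix}.$$
The variable $\theta_k$ occurs only in column $k$, and it occurs there affinely. A product of $t$ such determinants has degree at most $t$ in each variable. ∎

### D.1 Exact permutations

*Proof of Theorem 3.* For $1\le s\le\log n$, let $T_s$ be the set of indices whose $s$-th bit is 1. For $\tau\in S_n$, put
$$g_\tau=\prod_{s=1}^{\log n}f_{\tau(T_s),\,T_s}.$$
Suppose that the setting $\theta^\sigma$ realizes $\sigma$. Then $f_{S,T}(\theta^\sigma)\ne0$ exactly when $S=\sigma(T)$. So $g_\tau(\theta^\sigma)\ne0$ exactly when $\sigma^{-1}\tau$ preserves every $T_s$, that is, when $\tau=\sigma$.

The polynomials $g_\sigma$ for realized permutations $\sigma$ are therefore linearly independent. By Lemma D.1, there are at most $(1+\log n)^p$ of them. ∎

### D.2 Approximate permutations

**Lemma D.2.** *If $\|X-P_\sigma\|\le\varepsilon<1$, then for every $T\subseteq[n]$,*
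$$|\det X[\sigma(T),T]|^2\ \ge\ (1-\varepsilon^2)^{|T|}\sum_{|S|=|T|}|\det X[S,T]|^2\ >\ 0 .$$

*Proof.* We may assume that $T$ is nonempty. Let $Y=X[:,T]$ and $Y_1=X[\sigma(T),T]$. For a unit vector $u\in\mathbb C^T$, put $y=Yu$ and $w=P_\sigma[:,T]\,u$.

The unit vector $w$ is supported on $\sigma(T)$, and $\|y-w\|\le\varepsilon$. Thus $y\ne0$, and
$$\|Y_1u\|\ge\operatorname{Re}(w^*y)\ge\frac{\|y\|^2+1-\varepsilon^2}2\ge\sqrt{1-\varepsilon^2}\,\|y\| .$$
Hence $Y_1^*Y_1\succeq(1-\varepsilon^2)\,Y^*Y\succ0$. Take determinants, and expand $\det(Y^*Y)$ by Cauchy–Binet. ∎

*Proof of Theorem 4.* Let $b=\max(2,\lceil\log\log n\rceil)$ and $r=\lceil\log_bn\rceil$. Write each index with $r$ digits in base $b$. For each digit position and each digit value, form the set of indices having that value in that position. This gives a list $\mathcal T$ of $br$ sets with total size $nr$. A permutation is determined by the images of these sets.

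Put $g_\tau=\prod_{T\in\mathcal T}f_{\tau(T),T}$. Let $\theta^\sigma$ and $E_\sigma$ be as in the hypothesis, and set $X_\sigma=M(\theta^\sigma)E_\sigma$. Define an $n!\times n!$ matrix by
$$G[\sigma,\tau]=\frac{g_\tau(\theta^\sigma)}{g_\sigma(\theta^\sigma)}=\prod_{T\in\mathcal T}\frac{\det X_\sigma[\tau(T),T]}{\det X_\sigma[\sigma(T),T]}.$$
The second equality holds because $\det(I-D\Theta)$ and the column scalings cancel.

By Lemma D.2, the denominators are nonzero and each row of $G$ has squared norm at most $(1-\varepsilon^2)^{-nr}$. The diagonal entries of $G$ equal 1. Lemma D.1 bounds the rank, so
$$(1+br)^p\ \ge\ \operatorname{rank}G\ \ge\ \frac{|\operatorname{tr}G|^2}{\|G\|_F^2}\ \ge\ n!\,(1-\varepsilon^2)^{nr}.$$
Finally, $r=o(\log n)$ and $\log(1+br)=(1+o(1))\log\log n$. Taking logarithms proves the theorem. ∎

## E Proofs of the applications

*Proof of Corollary 3.1.* For the lower bound, note that an interferometer is a polynomial map whose values on $\mathbb T^p$ are contractions. Applying $\theta_k\partial_k$ replaces the factor $\theta_k^{H_k}$ by $H_k\theta_k^{H_k}$, which has trace norm $\operatorname{tr}H_k\le m$. So (1) holds with $\Lambda=pm$, and Proposition B.1 gives
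$$p\,\log(3+30m/\gamma)\ge\frac n2\log\frac{\gamma^2n}{32}.$$

For the upper bound, let $b\le n$ be the largest power of 2 with $b(b-1)/2\le m$. Then $b\ge2$ and $\log b=\Theta(\log 2m)$. Let a *mirror* be the element on $b$ modes that has eigenvalues $0,1,\dots,b-1$ in the Fourier basis. Its range is $b(b-1)/2$. Setting it to the $b$-th roots of unity produces all cyclic shifts of these modes.

With $2b$ mirrors acting on $b^2$ modes, indexed by $\mathbb Z_b^2$, we can route any $\tau\in S_b$ by
$$j\mapsto(j,0)\mapsto(j,\tau(j))\mapsto(\tau(j),j)\mapsto(\tau(j),0)\mapsto\tau(j).$$
The second and fourth maps shift the second coordinate by an amount that depends on the first, so each uses $b$ mirrors. The other three maps are fixed contractions.

Now split each half of the factorization in Section 2.1 into $\lceil\log n/\log b\rceil$ groups of at most $\log b$ consecutive factors. Each group is a permutation that changes only a fixed set of at most $\log b$ bits. It can therefore be implemented by $n/b$ of the switches above, using $2n$ mirrors. The total is $4n\lceil\log n/\log b\rceil$. ∎

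*Proof of Corollary 3.2.* Suppose the circuit has $\mu$ multiplications and divisions. Fix the program for $\sigma$. Since $\mathbb F$ is infinite, there is a point $x\in\mathbb F^n$ at which all gates are defined and all divisors are nonzero. Differentiate every gate with respect to the data at $x$:
$$d(fg)=g(x)\,df+f(x)\,dg,\qquad d(f/g)=\frac1{g(x)}\,df-\frac{f(x)}{g(x)^2}\,dg .$$
Constants and program inputs have differential zero.

Regard the two coefficients at each multiplication or division as weights. This gives a feedforward network with $2\mu$ weights whose fixed matrices do not depend on $\sigma$. For the values above, its matrix is the Jacobian $P_\sigma$. Theorem 3 now applies. ∎

*Proof of Corollary 3.3.* A sequence of $T$ cells defines a feedforward network whose $(r+1)^2T$ weights are the entries of the linear maps used in the $T$ steps. Draw the sequence from the fixed distribution in the hypothesis. For each $\sigma$, the resulting network realizes $\sigma$ with probability at least $3/4-1/4=1/2$. Some sequence therefore realizes at least $n!/2$ permutations, and Theorem 3 gives
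$$(1+\log n)^{(r+1)^2T}\ge n!/2 .$$
Taking logarithms completes the proof. ∎
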